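# A Short Proof and the Exact Approximation Factor for the k-Server Disconnection Problem

Claude

*Autonomous unpublished manuscript*

In a network with $k$ servers, an attacker pays to delete edges and collects the utility of every service that a user can no longer reach. The *k-server disconnection problem* asks for an attack of maximum net gain. For undirected networks with nonnegative costs and utilities, Hong and Choi proved that $O(2^k)$ min-cut computations give a $\left(\frac12+\frac{1}{2^{k+1}-2}\right)$-approximation. We prove their theorem from one cut identity and one expectation, by dividing the parts of an optimal solution at random into two equally numerous groups. The proof yields the factor $\frac12+\frac1{2k}$ for odd $k$ and $\frac12+\frac1{2k+2}$ for even $k$, which exceeds theirs when $k\ge3$. A separate reduction shows that, for every fixed $k\ge2$, no polynomial-time algorithm achieves a larger constant factor unless P = NP.

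**Keywords:** server disconnection; minimum cut; approximation algorithm; approximation threshold

## 1. INTRODUCTION

Suppose that $k$ nodes of a network are servers, and that every node attaches a utility to being connected to each of them. An attacker may delete edges, each at its own price, and wishes to maximize the utility lost by the users less the price paid.

Attack models of this kind go back to Cunningham [2], who studied a ratio objective. The net-gain version with several servers is due to Hong and Choi [5]. They proved that, unless P = NP, it has no polynomial-time approximation when $k$ is part of the input, and no approximation scheme for any fixed $k\ge2$. Their main theorem [5, Theorem 3.1] gives the factor $\frac12+\frac1{2^{k+1}-2}$ with $O(2^k)$ min-cut computations, and they left open whether this factor can be improved. Myung [8] later solved the problem on rings in polynomial time.

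In this paper, we give a short proof of that main theorem. Throughout, let

$$m=\lfloor k/2\rfloor+1,\qquad \rho_k=\frac{m}{2m-1}=\frac12+\frac1{4m-2}.$$

We obtain the factor $\rho_k$ with $2^{k-1}$ min-cut computations. Since $m\le2^{k-1}$, this contains the theorem of [5], and it is strictly stronger for $k\ge3$. We also show that $\rho_k$ is the best constant attainable in polynomial time for each fixed $k\ge2$, unless P = NP.

The algorithm is essentially that of Hong and Choi: find the best partition of the nodes into two sets. The plan of comparing it with mergers of an optimal partition is also theirs. Their analysis expresses the loss from a merger through two induced subproblems, evaluates the losses by a binomial counting lemma, and sums over all group sizes. It is then extended to each possible number of parts. We use only groups of equal size and compute the value retained directly. Every utility and every cost of the optimal partition is retained with the same probability $\rho_k$, so none of those steps is needed. We also verify the min-cut step by one identity, without the integer program and multicut reduction through which [5] derives it.

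Both ingredients have precedents. Splitting color classes evenly at random is a classical way to bound maximum cuts (see [1, 6]). Dinh and Thai [3, Lemma 1] merge the parts of an optimal partition independently at random for another signed objective, modularity; with two groups this gives the factor $\frac12$. The tractability of the two-set problem is an instance of the results of McCormick et al. [7] on max cut with restricted sign patterns. Our proof does not invoke any of these results.

After the definitions below, Section 2 proves the hardness result. Section 3 contains the whole proof of the main theorem and depends only on Section 1.1. Section 4 lists open questions.

### 1.1. Problem Formulation

**Problem 1.1** (The k-server disconnection problem). *We are given a connected undirected graph $G=(N,E)$, a set $K\subseteq N$ of $k\ge1$ servers, a cost $c_e\in\mathbb Z_+$ for each edge $e$, and a utility $d_i^l\in\mathbb Z_+$ for each node $i$ and server $l$. For $F\subseteq E$, let $\mathrm{dscn}(F)$ be the sum of the $d_i^l$ for which $i$ and $l$ lie in different components of $G\setminus F$. Find $F$ maximizing $z(F)=\mathrm{dscn}(F)-c(F)$.*

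The optimum is denoted by $z^*$. Let $\mathcal N$ be a partition of $N$, with empty parts allowed. Put $\Delta(i,j)=1$ if $i$ and $j$ lie in different parts, and $\Delta(i,j)=0$ otherwise. Define

$$w(\mathcal N)=\sum_{l\in K}\sum_{i\in N}d_i^l\,\Delta(l,i)-\sum_{e=(i,j)\in E}c_e\,\Delta(i,j).\tag{1}$$

Let $\delta(\mathcal N)$ be the set of edges joining different parts. Deleting them disconnects every pair that $\mathcal N$ separates, so

$$z(\delta(\mathcal N))\ge w(\mathcal N).\tag{2}$$

## 2. A RELATED PROBLEM AND INAPPROXIMABILITY

This section shows that the factor $\rho_k$ is best possible. It is not used in the proof of the main theorem.

**Problem 2.1** (Hitting set problem). *Given a nonempty family $\mathcal A$ of nonempty subsets of a finite set $U$, find a smallest $H\subseteq U$ that meets every member of $\mathcal A$.*

Let $\tau$ denote the minimum size. This is the set cover problem with sets and elements interchanged. Unless P = NP, it has no polynomial-time approximation within any constant factor; see Dinur and Steurer [4, Corollary 1.5] for a stronger, logarithmic bound.

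Fix $k\ge2$, and put $P=\binom{k+1}{2}$ and $R=\binom{k+1}{3}$. Checking the cases $k+1=2m$ and $k+1=2m-1$ gives

$$\rho_kP=\left\lfloor (k+1)^2/4\right\rfloor,\tag{3}$$

which is the largest number of pairs among $k+1$ nodes that a partition into two sets can separate.

Given a hitting set instance and a positive integer $L$, we build an instance of Problem 1.1. Let $M=PL$, and write $i\sim j$ for $\Delta(i,j)=0$.

For distinct nodes $u,s,v$ with $s$ a server, the *clause* $(u;s,v)$ is the condition "$u\sim s$ or $u\sim v$." We impose it by adding edges $(s,u)$ and $(u,v)$ of cost $M$ and increasing $d_v^s$ by $M$. Costs of repeated edges are summed. The clause contributes

$$M\bigl(\Delta(s,v)-\Delta(s,u)-\Delta(u,v)\bigr)$$

to (1). This is $0$ when the clause holds and at most $-M$ when it fails.

Start with a set $T$ consisting of the $k$ servers and one more node, with all utilities zero. In each of the $P$ pairs of $T$, choose a server and give the other node utility $L$ for it. For each of the $R$ triples of $T$, name its nodes $a,b,t$ so that $a$ and $b$ are servers. Then add the following, using new nodes for each triple.

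- For each $q\in U$, add a node $x_q$ and a *unit edge* $(x_q,t)$ of cost $1$.
- For each $A=\{q_1,\dots,q_r\}\in\mathcal A$, add new nodes $u_1,\dots,u_r$ and $y_1,\dots,y_{r-1}$. Put $y_0=t$ and $y_r=a$, and impose the clauses

$$(u_j;b,y_{j-1}),\qquad(u_j;b,y_j),\qquad(u_j;a,x_{q_j}),\qquad j=1,\dots,r.\tag{4}$$

The chain imitates the usual splitting of a long disjunction into short ones. The resulting graph is connected. If a partition $\mathcal N$ separates $\pi$ pairs of $T$ and cuts $\xi$ unit edges, then

$$w(\mathcal N)=L\pi-\xi-\lambda,\tag{5}$$

where $\lambda=0$ if all clauses hold and $\lambda\ge PL$ otherwise.

**Lemma 2.2.** *In this instance, $z^*\ge PL-R\tau$. Moreover, any $F$ with $z(F)>\rho_kPL$ yields, in polynomial time, a hitting set of size less than $PL$.*

**Proof.** Let $H$ be a minimum hitting set. We form $k+1$ parts, one for each node of $T$. For each triple, put $x_q$ with $b$ if $q\in H$, and with $t$ otherwise. For each $A\in\mathcal A$, let $h$ be the least index with $q_h\in H$. Place the nodes of its chain as follows:

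- $u_j$ and $y_j$ go with $t$ for $j<h$;
- $u_h$ goes with $b$, and $y_h$ goes with $a$;
- $u_j$ and $y_j$ go with $a$ for $j>h$.

All clauses (4) hold. Indeed, $u_j$ shares its part with $y_{j-1},y_j,x_{q_j}$ if $j<h$, with $b,x_{q_j}$ if $j=h$, and with $y_{j-1},y_j,a$ if $j>h$. Since $\pi=P$ and $\xi=R\tau$, the first claim follows from (2) and (5).

Now suppose $z(F)>\rho_kPL$, and let $\mathcal N$ consist of the components of $G\setminus F$. As $\delta(\mathcal N)\subseteq F$, we have $w(\mathcal N)\ge z(F)$. By (5), all clauses hold, $\xi<PL$, and $\pi>\rho_kP$. By (3), some triple $a,b,t$ of $T$ lies in three different parts. For this triple let $H=\{q:x_q\not\sim t\}$, so that $|H|\le\xi<PL$.

Consider any $A\in\mathcal A$. Since $y_0=t\not\sim a=y_r$, some $j$ has $y_{j-1}\not\sim y_j$. The first two clauses of (4) then force $u_j\sim b$. Hence $u_j\not\sim a$, and the third clause gives $x_{q_j}\sim u_j\sim b$. Thus $q_j\in H$, and $H$ meets $A$. ∎

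**Theorem 2.3.** *For every fixed $k\ge2$ and $\epsilon>0$, Problem 1.1 has no polynomial-time $(\rho_k+\epsilon)$-approximation unless* P = NP.

**Proof.** Suppose there is one. We may assume $\rho_k+\epsilon\le1$. Let $C=\lceil R/\epsilon\rceil$, and run the algorithm for each $L=C,2C,\dots,|U|C$. When $L=C\tau$, its output satisfies

$$z(F)\ge(\rho_k+\epsilon)(PL-R\tau)\ge\rho_kPL+\epsilon PL-R\tau>\rho_kPL,$$

because $\epsilon L\ge R\tau>0$ and $P\ge3$. The smallest hitting set obtained through Lemma 2.2 therefore has size less than $PC\tau$. This approximates Problem 2.1 within the constant $PC$ in polynomial time, so P = NP. ∎

## 3. APPROXIMATION FOR FIXED k

We now prove the main theorem, with the factor $\rho_k$.

**Theorem 3.1.** *For every $k\ge1$, Problem 1.1 can be approximated deterministically within the factor*

$$\rho_k\ \ge\ \frac12+\frac1{2^{k+1}-2}$$

*by $2^{k-1}$ min-cut computations, and hence in polynomial time for fixed $k$.*

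Let $w_2^*=\max_{S\subseteq N}w(S;N\setminus S)$. Section 3.1 computes $w_2^*$, and Section 3.2 compares it with $z^*$.

### 3.1. Polynomiality of $w_2^*$ for Fixed k

**Proposition 3.2.** *A set $S$ attaining $w_2^*$ can be found by $2^{k-1}$ min-cut computations.*

**Proof.** Fix $Q\subseteq K$, and write $d_i(Q)=\sum_{l\in Q}d_i^l$. Give each edge of $G$ its cost as capacity, and add two nodes $s$ and $t$. Join every $i\in N$ to $t$ with capacity $d_i(Q)$ and to $s$ with capacity $d_i(K\setminus Q)$. Merge $Q$ into $s$ and $K\setminus Q$ into $t$.

The $s$–$t$ cuts correspond to the sets $S\subseteq N$ with $S\cap K=Q$. The cut of $S$ has capacity

$$c(\delta(S;N\setminus S))+\sum_{i\in S}d_i(Q)+\sum_{i\notin S}d_i(K\setminus Q)=\sum_{i\in N}d_i(K)-w(S;N\setminus S),$$

since the two sums on the left count exactly the utilities of the unseparated pairs. A minimum cut therefore maximizes $w(S;N\setminus S)$ subject to $S\cap K=Q$. As $S$ and its complement have the same value, it suffices to try the $2^{k-1}$ sets $Q$ containing one fixed server. ∎

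### 3.2. Approximation of $z^*$ with $w_2^*$

**Proposition 3.3.** $w_2^*\ge\rho_kz^*$.

**Proof.** Let $F$ be optimal. At most $k\le2m-1$ components of $G\setminus F$ contain a server. Make each of them a part, put all remaining nodes into one further part, and add empty parts until there are $2m$. This partition $\mathcal N$ separates exactly the server–user pairs that $F$ disconnects, and $\delta(\mathcal N)\subseteq F$. Hence $w(\mathcal N)\ge z^*$.

Choose $m$ of the $2m$ parts uniformly at random, and let $S$ be their union. Nodes in the same part stay together. Each part has $m$ of the other $2m-1$ parts on the opposite side, so by symmetry any two nodes in different parts are separated with probability $m/(2m-1)=\rho_k$. Taking expectations term by term in (1) gives

$$w_2^*\ \ge\ \mathbb E\,w(S;N\setminus S)\ =\ \rho_k\,w(\mathcal N)\ \ge\ \rho_kz^*.\qquad∎$$

The random choice occurs only in the analysis. The algorithm is as follows.

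**Algorithm 3.4.**

STEP 1. Find a set $S$ attaining $w_2^*$ as in Proposition 3.2.

STEP 2. Return $F=\delta(S;N\setminus S)$.

By (2) and Proposition 3.3, the output satisfies $z(F)\ge w_2^*\ge\rho_kz^*$. Finally, $m\le2^{k-1}$ gives $\rho_k=\frac12+\frac1{4m-2}\ge\frac12+\frac1{2^{k+1}-2}$. This proves Theorem 3.1. ∎

## 4. FURTHER RESEARCH

Assuming P ≠ NP, Theorems 2.3 and 3.1 identify $\rho_k$ as the best constant factor attainable in polynomial time for each fixed number of servers in an undirected network. Since $\rho_k$ tends to $\frac12$, no constant above $\frac12$ is then attainable for all fixed $k$.

We do not know whether the factor $\rho_k$ can be reached with $O(\gamma^k)$ min-cut computations for some $\gamma<2$. The directed problem raised in [5] also lies outside our argument, because reachability in a digraph is not described by a partition.

## REFERENCES

[1] L.D. Andersen, D.D. Grant, and N. Linial, Extremal k-colourable subgraphs, Ars Combin 16 (1983), 259–270.

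[2] W.H. Cunningham, Optimal attack and reinforcement of a network, J ACM 32 (1985), 549–561.

[3] T.N. Dinh and M.T. Thai, Finding community structure with performance guarantees in complex networks, arXiv:1108.4034, 2011.

[4] I. Dinur and D. Steurer, Analytical approach to parallel repetition, Proceedings of the 46th ACM Symposium on Theory of Computing, 2014, pp. 624–633. Numbering as in arXiv:1305.1979.

[5] S.-P. Hong and B.-C. Choi, Approximability of the k-server disconnection problem, Networks 50 (2007), 273–282.

[6] S.C. Locke, Maximum k-colorable subgraphs, J Graph Theory 6 (1982), 123–132.

[7] S.T. McCormick, M.R. Rao, and G. Rinaldi, Easy and difficult objective functions for max cut, Math Program 94 (2003), 459–466.

[8] Y.-S. Myung, The server disconnection problem on a ring network, J Korean Inst Ind Eng (2009).
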